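# Complexity Analysis of Gradient Iterations with Well-conditioned Preconditioners

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel estimators of a density ratio are computed by minimizing convex losses that are often badly conditioned. For numerical safety, Newton-type solvers replace the Hessian by a matrix whose condition number is at most a constant $C$. Kanamori, Suzuki and Sugiyama showed that one such matrix can lower the condition number $\kappa$ of the problem only to $\kappa/C$, and inferred slow convergence. In this paper, we ask what a whole sequence of such matrices can do. We show that for $C>3+2\sqrt2$ the restriction is essentially free: on a smooth strongly convex function, $N$ steps of any first-order algorithm confined to a known ball can be reproduced exactly in $O(N+\log\kappa)$ restricted steps. This yields the optimal complexity $O(\sqrt\kappa\log(1/\varepsilon))$, as well as R-superlinear convergence. For every $C>1$, that is, within an arbitrarily narrow cone around the negative gradient, we attain the optimal complexity up to a factor $2^{\log^*\kappa}$. We further show that a trade-off between speed and accuracy does hold when the matrices are chosen from the Hessian alone. If errors may be magnified by at most $\kappa^a$, with $a\ge1$ fixed, the worst-case number of steps is $\exp(\Theta(\sqrt{\log\kappa}))$.

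## 1 Introduction

Direct estimators of a density ratio, such as the M-estimators of Nguyen et al. (2010) and the kernel least-squares estimator KuLSIF of Kanamori, Suzuki and Sugiyama (2009), are minimizers of convex losses. The Hessians of these losses involve a Gram matrix and can have very large condition numbers. A standard way to minimize such a loss $f$ is the iteration

$$x_{k+1}=x_k-S_k^{-1}\nabla f(x_k),\qquad S_k\succ0,\quad \kappa(S_k)\le C, \tag{1}$$

where $\kappa(S)$ is the ratio of the extreme eigenvalues of the symmetric matrix $S$. The bound $C$ keeps the linear solves accurate. It is also a textbook hypothesis for the global convergence of modified Newton and quasi-Newton methods (Nocedal & Wright, 2006, Chapter 3).

Kanamori et al. (2009, Section 5.1) quantified the cost of this bound. For a positive definite Hessian $H$, they proved

$$\min_{\kappa(S)\le C}\kappa(S^{-1/2}HS^{-1/2})=\max\{\kappa(H)/C,\,1\}. \tag{2}$$

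They read (2) as a trade-off between accuracy and speed, which makes (1) slow on ill-conditioned problems and may prevent superlinear convergence. However, (2) describes a single step. It does not tell us how many steps the best method of the form (1) needs.

Recently, the case $C=1$, which is gradient descent with varying step sizes, has received much attention. On smooth convex functions, the silver step sizes give an error $O(N^{-1.271\ldots})$ after $N$ steps (Altschuler & Parrilo, 2025b). No predetermined schedule has a better exponent (Ye & Liu, 2026; Jeong & Hong, 2026). The optimal rate $O(N^{-2})$ is attained by momentum methods (Nesterov, 1983), whose steps need not have the form (1). For fixed $C>1$, we know of no earlier guarantee with a better exponent than those available for $C=1$.

In this paper, we study the complexity of (1) for fixed $C>1$. We first let $S_k$ be built from past values and gradients, as in a quasi-Newton method. For $C>3+2\sqrt2\approx5.83$, the iteration can pass exactly through any prescribed points of a known ball, at constant amortized cost per point. It therefore has the same optimal complexity as unrestricted first-order methods. For every $C>1$, a different construction attains the rate $O(4^{\log^*N}N^{-2})$. We then let $S_k$ depend only on the Hessian, as in a modified Newton method, and determine how the number of steps trades against the magnification of errors.

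Section 2 formulates the problem and reviews earlier results. Section 3 develops a steering procedure, and Section 4 uses it to prove our main results. Section 5 treats matrices chosen from the Hessian. Section 6 applies the results to density ratio estimation, and Section 7 concludes.

## 2 Iterations with Well-conditioned Preconditioners

We fix the model of computation and recall what is known about it.

### 2.1 Formulation and Notations

Let $\mathcal F_L$ be the class of convex functions on $\mathbb R^d$ with an $L$-Lipschitz gradient and a minimizer $x^*$. Put $f^*=f(x^*)$. Let $\mathcal F_{\mu,L}$ be the subclass of $\mu$-strongly convex functions, and put $\kappa=L/\mu$.

**Definition 1.** A *$C$-method* is an iteration (1) in which $S_k$ is computed deterministically from given parameters and from the values and gradients of $f$ at $x_0,\dots,x_k$.

The function is evaluated only at the iterates, so there are no uncounted line searches or inner solves. If a gradient vanishes, the method has found a minimizer and stops. All guarantees below are understood with this exception.

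Norms are Euclidean or spectral. We write $\hat a=a/\|a\|$, and $\angle(a,b)\in[0,\pi]$ for the angle between nonzero vectors. The iterated logarithm $\log^*t$ is the number of applications of $\log_2$ needed to bring $t$ to at most $1$. It is at most $5$ for $t\le2^{65536}$. Constants in $O_C(\cdot)$ depend only on $C$. For $C>1$, put

$$\theta=\arcsin\frac{C-1}{C+1},\qquad q=\cos\frac\theta2,\qquad \sigma=\sin\frac\theta2 .$$

Note that $\theta>\pi/4$ if and only if $C>3+2\sqrt2$.

### 2.2 Momentum Approach

One form of Nesterov's method (see Allen-Zhu & Orecchia, 2017) starts from $z_0=v_0=x_0$ and sets

$$y_k=\frac{k-1}{k+1}z_{k-1}+\frac2{k+1}v_{k-1},\qquad z_k=y_k-\frac1L\nabla f(y_k),\qquad v_k=v_{k-1}-\frac k{2L}\nabla f(y_k). \tag{3}$$

For $f\in\mathcal F_L$, it satisfies the standard estimate

$$\frac{k(k+1)}{4L}\big(f(z_k)-f^*\big)+\frac12\|v_k-x^*\|^2\le\frac12\|x_0-x^*\|^2. \tag{4}$$

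In sufficiently high dimension, every deterministic method using $N$ values and gradients has worst-case error $\Omega(L\|x_0-x^*\|^2/N^2)$ on $\mathcal F_L$. On $\mathcal F_{\mu,L}$ with $\kappa\ge2$, it needs $\Omega(\sqrt\kappa\log(1/\varepsilon))$ evaluations to guarantee

$$\|x-x^*\|\le\varepsilon\|x_0-x^*\|,\qquad 0<\varepsilon\le1/2 \tag{5}$$

(Nemirovski & Yudin, 1983). These lower bounds apply in particular to $C$-methods.

### 2.3 Step-size Approach

For quadratic functions, Chebyshev step sizes achieve the order $\sqrt\kappa$ with $C=1$ (Young, 1953). On all of $\mathcal F_{\mu,L}$, silver step sizes achieve $O(\kappa^{0.786\ldots}\log(1/\varepsilon))$ (Altschuler & Parrilo, 2025a). Thus it was already known that $\kappa/C$ is not a lower bound on the number of steps.

Ma and Chen (2026) proved that predetermined nonnegative step sizes cannot attain the rate $N^{-2}$, and the sharp results cited in Section 1 followed. Adaptive step sizes can improve on the silver rate (arXiv:2612.38130), but we know of no step-size rule that attains the exponent $2$ on $\mathcal F_L$.

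## 3 Steering within a Cone

In this section, we express (1) as a condition on directions and show how to move toward a given target.

### 3.1 Admissible Steps

By the Kantorovich inequality, a step of (1) makes an angle of at most $\theta$ with the negative gradient. We use the elementary converse.

**Lemma 1.** *Let $g,s\ne0$ and $\phi=\angle(g,s)\le\theta$. Then*

$$S^{-1}=\frac{\|s\|}{\|g\|\cos\phi}\big(I+\hat s\hat s^\top-\hat g\hat g^\top\big)$$

*defines a positive definite matrix $S$ with $S^{-1}g=s$ and $\kappa(S)\le C$.*

*Proof.* The matrix in parentheses maps $\hat g$ to $(\cos\phi)\hat s$. The matrix $\hat s\hat s^\top-\hat g\hat g^\top$ has rank at most two and trace zero, and its square has trace $2\sin^2\phi$. Its nonzero eigenvalues are therefore $\pm\sin\phi$. Hence $\kappa(S)=(1+\sin\phi)/(1-\sin\phi)\le C$. ∎

So it suffices to specify steps within angle $\theta$ of $-\nabla f$. When $\angle(a,b)<\pi$, let $\operatorname{turn}(a,b)$ be the unit vector obtained by rotating $\hat a$ toward $\hat b$ through the angle $\min\{\theta,\angle(a,b)\}$.

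### 3.2 Steering toward a Target

We say that $x$ is *blocked* for a target $y$ if

$$\langle\nabla f(x),x-y\rangle<-\sigma\|\nabla f(x)\|\,\|x-y\|.$$

The procedure $\operatorname{Steer}(y,m)$ repeats the following at most $m$ times. If the current point $x$ equals $y$ or is blocked for $y$, it stops. Otherwise it moves to

$$x-\langle u,x-y\rangle u,\qquad u=\operatorname{turn}(\nabla f(x),\,x-y).$$

**Lemma 2.** *Every move of $\operatorname{Steer}(y,m)$ has the form (1) and multiplies the distance to $y$ by at most $q$. Consequently, if the initial distance is $r$, the final point $z$ satisfies $\|z-y\|\le r$, and either $\|z-y\|\le q^mr$ or $z$ is blocked for $y$.*

*Proof.* At a point that is not blocked, $\angle(\nabla f(x),x-y)\le\pi/2+\theta/2$. Hence $\angle(u,x-y)\le\pi/2-\theta/2$. Thus $\langle u,x-y\rangle>0$, and Lemma 1 applies. The new distance is $\|x-y\|\sin\angle(u,x-y)\le q\|x-y\|$. ∎

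## 4 Complexity Analysis of $C$-methods

This section contains our main results. Both use the fact that a blocked point is useful even though it may be far from the target.

### 4.1 Exact Simulation for $C>3+2\sqrt2$

We can land exactly on $y$ from any point $w$ with $\angle(\nabla f(w),w-y)\le\theta$. The following procedure searches for such a point far from the minimizer.

Suppose that $\theta>\pi/4$. Fix $\delta\in(0,1/20]$ so small that

$$\gamma:=\frac{\sin\theta-12\delta}{\cos\theta+10\delta}>1,$$

and fix an integer $m$ with $q^m\le\delta^2/2$. Given a radius $R>0$, put $t=R/\delta^2$. The procedure stores a unit vector $v$, initially arbitrary. One *attempt* to reach $y$ has three stages.

1. Run $\operatorname{Steer}(x_0-\delta tv,\,m)$, arriving at $z$.
2. Move to $w=z+t\operatorname{turn}(-\nabla f(z),\,v)$.
3. If $\angle(\nabla f(w),w-y)\le\theta$, move to $y$. Otherwise the attempt *fails*, and $v$ is replaced by $\nabla f(w)/\|\nabla f(w)\|$.

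Attempts are repeated until $y$ is reached. The vector $v$ is kept for the next target.

**Theorem 1 (Exact Simulation).** *Let $C>3+2\sqrt2$ and $f\in\mathcal F_{\mu,L}$. Suppose that $x^*$ and the targets $y_1,\dots,y_N$ lie within distance $R$ of $x_0$. Each target may be chosen after the preceding one has been reached. Then the procedure visits $y_1,\dots,y_N$ exactly, in this order, using*

$$O_C(N+\log\kappa)$$

*steps of the form (1). All iterates lie within distance $O_C(R)$ of $x_0$.*

The proof is given in Appendix A. It shows that $f(w)-f^*$ grows by a factor of at least $\gamma$ from one failure to the next, so the whole run has only $O_C(\log2\kappa)$ failures. The step count does not depend on $R$ or $d$, and the procedure does not use $\mu$ or $L$.

**Corollary 1 (Optimal Complexity).** *For $C>3+2\sqrt2$, a $C$-method that knows $\mu$ and $L$ achieves (5) on $\mathcal F_{\mu,L}$ in $O_C(\sqrt\kappa\log(1/\varepsilon))$ steps. This matches the lower bound of Section 2.2.*

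*Proof.* Consider (3) with $N=\lceil4\sqrt\kappa\rceil$. Strong convexity and (4) give $\|z_N-x^*\|\le\frac12\|x_0-x^*\|$.

A gradient step with step size $1/L$ does not increase the distance to $x^*$. Together with (4), this shows inductively that all points of (3) lie within $\|x_0-x^*\|$ of $x^*$. Theorem 1 therefore applies to the targets $y_2,\dots,y_N,z_N$ with $R=2\|\nabla f(x_0)\|/\mu$. It reaches $z_N$ in $O_C(\sqrt\kappa)$ steps. Restart from $z_N$, and perform $\lceil\log_2(1/\varepsilon)\rceil$ rounds. ∎

**Corollary 2 (Superlinear Convergence).** *Let $C>3+2\sqrt2$. For every deterministic first-order algorithm there is a $C$-method, knowing $\mu$, with the following property. If the evaluation points $y_i$ of the algorithm on $f\in\mathcal F_{\mu,L}$ satisfy $\|y_i-x^*\|^{1/i}\to0$, then the full sequence of iterates of the $C$-method satisfies $\|x_k-x^*\|^{1/k}\to0$.*

*Proof.* Start at $y_0$. To pass from $y_i$ to $y_{i+1}$, apply Theorem 1 with $N=1$, center $y_i$, and radius

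$$R_i=\|y_{i+1}-y_i\|+\|\nabla f(y_i)\|/\mu\le(1+\kappa)\|y_i-x^*\|+\|y_{i+1}-x^*\|.$$

Each passage takes $O_C(\log2\kappa)$ steps, uniformly in $i$, and stays within $O_C(R_i)$ of $x^*$. Since $R_i^{1/i}\to0$, the claim follows. ∎

For example, the hypothesis holds for BFGS with unit steps and initial matrix $LI$, started near the minimizer of a function with Lipschitz Hessian (Rodomanov & Nesterov, 2021).

### 4.2 Acceleration for Every $C>1$

For a narrow cone, we give up exact landing. The proof of (4) still works if $y_k$ is replaced by any point $z$ with $\langle\nabla f(z),z-y_k\rangle\le0$. Conditions of this kind underlie accelerated methods with line or plane searches (see Diakonikolas & Orecchia, 2019; Drori & Taylor, 2020). Lemma 2 supplies either such a point or a point very close to $y_k$.

Steering to high accuracy before every step would cost a logarithmic factor. To reduce this cost, we nest the accelerated scheme inside itself, so that accurate steering is rarely needed. Accelerating an inner routine is an idea due to Güler (1992) and Lin et al. (2015).

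Rescale $f$ so that $L=1$. Let $\nu$ be the least integer with $q^\nu\le2^{-11}\sigma$. Given integers $0=p_0<p_1<\dots<p_J$, set $\eta_0=1/8$, $B_0=8$, and

$$b_j=2^{p_j-p_{j-1}},\qquad \eta_j=\frac{b_j(b_j+1)}4\,\eta_{j-1},\qquad B_j=2b_j^2B_{j-1},\qquad m_j=\nu p_j .$$

The routine $\operatorname{Acc}_j(y,m)$ moves the current point and returns a vector.

1. Run $\operatorname{Steer}(y,m)$, arriving at $z$. Put $g=\nabla f(z)$.
2. If $j=0$, move to $z-g$ and return $g$.
3. If $j\ge1$ and $\langle g,y-z\rangle\ge B_j\|g\|^2$, return $g$.
4. Otherwise put $z_0=z$ and $v_0=y$. For $k=1,\dots,b_j$, compute
$$y_k=\frac{k-1}{k+1}z_{k-1}+\frac2{k+1}v_{k-1},\qquad h_k=\operatorname{Acc}_{j-1}(y_k,m_j),\qquad v_k=v_{k-1}-k\eta_{j-1}h_k,$$
where $z_k$ is the current point after the $k$-th call. Return $h=\frac2{b_j(b_j+1)}\sum_kkh_k$.

The vectors $y_k$ and $v_k$ are only stored. Every actual move is a steering move or a gradient step, so this is a $C$-method.

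**Theorem 2 (Acceleration within Any Cone).** *Let $C>1$ and $N\ge1$. There is a $C$-method, knowing only $C$, $L$ and $N$, such that every $f\in\mathcal F_L$ satisfies*

$$f(x_N)-f^*\le1152\,\nu^2\,4^{\log^*N}\,\frac{L\|x_0-x^*\|^2}{N^2}.$$

*When $\mu$ is also known, restarting it achieves (5) on $\mathcal F_{\mu,L}$ in $O_C\big(2^{\log^*\kappa}\sqrt\kappa\log(1/\varepsilon)\big)$ steps.*

The proof, including the choice of the $p_j$, is given in Appendix B. Apart from gradient evaluations, the method uses $O(Nd)$ operations and stores $O(1+\log^*N)$ vectors. As $C\downarrow1$, we have $\nu=O\big((C-1)^{-2}\log\frac1{C-1}\big)$.

**Remark 1.** Both constructions may increase $f$ at some steps, and this is unavoidable. Suppose that a $C$-method never increases any $f\in\mathcal F_{\mu,L}$, where $\kappa>2$. Run it on $f(x)=\mu x^2/2$ from $x_0=1$. While $x_0>\dots>x_k>0$, it cannot distinguish $f$ from $f+\frac{L-\mu}2\max\{x_k-x,0\}^2$. Descent on the latter function forces $x_{k+1}\ge(1-2/\kappa)x_k$. Hence the method needs order $\kappa$ steps to halve the distance, whatever the value of $C$.

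## 5 Trade-off between Speed and Accuracy

We now let the matrices depend only on the Hessian, which is the setting of (2). For a quadratic function with Hessian $H\succ0$, a *schedule* is a sequence of positive definite matrices $S_1,\dots,S_N$ with $\kappa(S_k)\le C$, used for every starting point. The $k$-th step multiplies $x-x^*$ by $T_k=I-S_k^{-1}H$.

We call the schedule *$M$-stable* if

$$\|T_jT_{j-1}\cdots T_i\|\le M\qquad(1\le i\le j\le N).$$

An error introduced at any time is then magnified by at most $M$. Let $N(\kappa,C,M)$ be the least integer such that every $H$ with $\kappa(H)\le\kappa$, of any size, has an $M$-stable schedule of at most that length whose full product has norm at most $1/2$.

**Theorem 3 (Speed versus Error Magnification).** *Let $\kappa\ge C>1$.*

*(i) For $M\ge1$,*

$$\frac{\kappa}{4CM^2}\le N(\kappa,C,M)\le\lceil\kappa/C\rceil .$$

*(ii) There is $c>0$, depending only on $C$, such that for $M\ge\kappa$,*

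$$c\exp\Big(\frac{c\log\kappa}{\sqrt{\log M}}\Big)\le N(\kappa,C,M)\le2\lceil\log_C\kappa\rceil\exp\Big(\frac{2\log\kappa}{\sqrt{\log C\,\log M}}\Big).$$

*The schedule giving the upper bound in (ii) reaches the minimizer exactly.*

The proof is given in Appendix C. The upper bound clips the eigenvalues of $H$ to an interval $[C^j,C^{j+1}]$, which removes one spectral band of the error in one step. It then orders and repeats these steps to control growth in the other bands. The analogous ordering problem for scalar Chebyshev steps was studied by Lebedev and Finogenov (1971) and Agarwal et al. (2021). The lower bound covers all schedules, including those that do not commute with $H$, and uses a Hessian of large dimension.

**Remark 2.** Theorem 3 identifies three regimes.

- For bounded $M$, the number of steps has order $\kappa/C$, as (2) suggests.
- For $M=\kappa^a$ with fixed $a\ge1$ and $C$, it is $\exp(\Theta(\sqrt{\log\kappa}))$ as $\kappa\to\infty$.
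- With no restriction on $M$, using each band once terminates in $\lceil\log_C\kappa\rceil$ steps.

The schedules use the spectral decomposition of $H$, so these are iteration counts and not running times.

## 6 Application to Density Ratio Estimation

Let $K$ be the $n\times n$ Gram matrix of a kernel with $k(x,x)\le1$, and let $\lambda>0$ be the regularization parameter. The Hessians below are those computed by Kanamori et al. (2009).

**Example 1.** The M-estimator with a convex loss $\psi\in C^2(\mathbb R)$ has Hessian $\frac1nKDK+\lambda K$, where the diagonal matrix $D$ contains values of $\psi''$. Suppose that $K$ is nonsingular and $\psi''\le\beta$. Since $K^2\preceq nK$, the Hessian lies between $\lambda K$ and $(\beta+\lambda)K$. For $C>3+2\sqrt2$, Corollary 1 gives

$$O_C\Big(\sqrt{\kappa(K)(1+\beta/\lambda)}\,\log(1/\varepsilon)\Big)$$

steps, whether or not $\psi$ is quadratic.

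**Example 2.** Reduced KuLSIF has Hessian $\frac1nK+\lambda I$, with condition number at most $1+1/\lambda$. For $\lambda=n^{-0.9}$, the estimate based on (2) gives $O(n^{0.9})$ steps per halving of the error. Theorem 3 gives exact termination in $\exp(O_C(\sqrt{\log n}))$ steps, with error magnification $O_C(n^{0.9})$.

## 7 Conclusions

We analyzed gradient iterations whose preconditioners have condition number at most $C$. For $C>3+2\sqrt2$, they attain the optimal first-order complexity on smooth strongly convex functions and can converge R-superlinearly. For every $C>1$, they attain that complexity up to a factor $2^{\log^*\kappa}$. For schedules chosen from the Hessian, the number of steps is governed by the permitted magnification of errors.

We do not know whether the factor $2^{\log^*\kappa}$ is necessary for small $C$, or whether the threshold $3+2\sqrt2$ is sharp. Theorem 3 leaves open the constant in the exponent and the precise order for $1\ll M<\kappa$. Theorems 1 and 2 assume exact arithmetic. Their constants have not been optimized, and we have not tested the methods numerically.

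## Appendix A. Proof of Theorem 1

Translate so that $x_0=0$, and recall that $R=\delta^2t$.

**Geometry of an attempt.** Suppose that an attempt starts at a point of norm at most $(1+7\delta)t$, as the first one does. Its initial distance to $-\delta tv$ is at most $2t$. Put $g=\nabla f(z)$ and $e=z+\delta tv$. By Lemma 2, either $\|e\|\le R$ or $z$ is blocked.

Convexity gives $\langle g,z-x^*\rangle\ge0$, so $\langle\hat g,z\rangle\ge-R$. If $z$ is blocked, then

$$\sigma\|e\|\le-\langle\hat g,e\rangle\le R+\delta t\le2\delta t .$$

Since $\sigma>\sin(\pi/8)>1/3$, both cases give $\|e\|\le6\delta t$ and $\langle\hat g,e\rangle\le R$. Hence

$$\|z\|\le7\delta t,\qquad \langle\hat g,v\rangle=\frac{\langle\hat g,e\rangle-\langle\hat g,z\rangle}{\delta t}\le2\delta .$$

It follows that $\angle(-g,v)\le\pi/2+4\delta<\pi$. Thus $u=\operatorname{turn}(-g,v)$ is defined, and

$$\langle u,v\rangle\ge\cos(\pi/2-\theta+4\delta)\ge\sin\theta-4\delta .$$

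The point $w=z+tu$ therefore satisfies

$$\langle v,w-x^*\rangle\ge(\sin\theta-12\delta)t, \tag{6}$$

$$(1-8\delta)t\le\|w-y\|\le(1+8\delta)t\qquad\text{whenever }\|y\|\le R. \tag{7}$$

The attempt ends at $w$ or at a target, so the next one also starts at norm at most $(1+7\delta)t$. By induction, these estimates hold for all attempts, and all iterates have norm at most $3t$. Every move has the form (1) by Lemmas 1 and 2.

**Number of failures.** Let $w$ and $w'$ be the points of two successive failures, possibly for different targets. Write $\nabla f(w)=Gv$ with $\|v\|=1$. Successful attempts do not change the stored vector, so this $v$ is the one used to produce $w'$.

Put $b=(\cos\theta+10\delta)t$. If $y$ was the target at the failure $w$, then (7) gives

$$\langle v,w-x^*\rangle\le\|w-y\|\cos\theta+2R\le b .$$

By convexity, $f(w)-f^*\le Gb$. By (6), $\langle v,w'-x^*\rangle\ge\gamma b$. Using convexity again,

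$$f(w')-f^*\ge f(w)-f^*+G\langle v,w'-w\rangle\ge f(w)-f^*+(\gamma-1)Gb\ge\gamma\big(f(w)-f^*\big).$$

By (7) with $y=x^*$, all these gaps lie between $\frac\mu2(0.6t)^2$ and $\frac L2(1.4t)^2$. The ratio of the two bounds is less than $6\kappa$. Hence there are at most $1+\log_\gamma(6\kappa)$ failures. There are $N$ successes, and each attempt takes at most $m+2$ steps. ∎

## Appendix B. Proof of Theorem 2

We take $L=1$. The definitions give $\eta_j\le B_j/64$. For $j\ge1$, they also give $B_j=2^{3+j+2p_j}\le2^{6p_j}$ and $8b_j\le2^{4p_j}$. The choice of $\nu$ then implies

$$8b_jB_j^3\,q^{2m_j}\le\sigma^2. \tag{8}$$

Define the *size* $G$ of a call to be $\|g\|$ if it returns in stage 2 or 3. Otherwise, let $G$ be the largest of the sizes $G_k$ of its subcalls.

**Lemma 3.** *Suppose that $\operatorname{Acc}_j(y,m)$ starts at $x$, ends at $x^+$, returns $h$, and has size $G$. Put $r=\|x-y\|$. Then:*

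*(a) $\|h\|\le G$, and if $x$ is blocked for $y$, then $\|\nabla f(x)\|\le G$;*

*(b) $\|x^+-y\|\le r+B_jG$;*

*(c) for every $u\in\mathbb R^d$,*

$$f(u)\ge f(x^+)+\langle h,u-y\rangle+\eta_j\|h\|^2+G^2/B_j-q^{2m}r^2 .$$

*Proof.* We use induction on $j$. For a return in stage 2 or 3, (a) and (b) follow from Lemma 2 and the fact that steering does not move a blocked point. In both cases, convexity gives

$$f(u)\ge f(z)+\langle g,u-y\rangle+\langle g,y-z\rangle .$$

In stage 2, we have $f(z)\ge f(x^+)+\|g\|^2/2$. Either alternative of Lemma 2 gives $\langle g,z-y\rangle\le\|g\|^2/4+q^{2m}r^2$, which proves (c). In stage 3, (c) follows from $B_j\ge\eta_j+1/B_j$.

Now suppose that the call reaches stage 4. Write

$$b=b_j,\quad \eta=\eta_{j-1},\quad B=B_{j-1},\quad a_k=k\eta,\quad A_k=k(k+1)\eta/2 .$$

The vector $h$ is a convex combination of the $h_k$, so $\|h\|\le G$. The first subcall starts at $z$ with target $y_1=y$. If $z$ is blocked for $y$, induction gives $\|g\|\le G_1\le G$. This proves (a).

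If $z$ is blocked, the failure of the test in stage 3 also gives $\sigma\|g\|\|z-y\|\le B_j\|g\|^2$. Thus, in either alternative of Lemma 2,

$$\|z-y\|\le\min\{r,\ q^mr+B_jG/\sigma\}. \tag{9}$$

Put $r_k=\|z_{k-1}-y_k\|$ and $D_k=\|z_k-v_k\|$. Since $y_k$ lies on the segment from $z_{k-1}$ to $v_{k-1}$, we have $r_k+\|y_k-v_{k-1}\|=D_{k-1}$. By (a) and (b) for the subcalls,

$$D_k\le(r_k+BG)+\|y_k-v_{k-1}\|+a_kG=D_{k-1}+(B+a_k)G .$$

Therefore $D_k\le\|z-y\|+(bB+A_b)G$ for all $k$. Also $\|v_b-y\|\le A_bG$, and $bB+2A_b\le b(b+2)B\le B_j$ because $b\ge2$. Together with (9), these bounds prove (b) and give

$$r_k\le q^mr+2B_jG/\sigma. \tag{10}$$

To prove (c), put $s_k=G_k^2/B-q^{2m_j}r_k^2$. Apply (c) for the $k$-th subcall at $z_{k-1}$ with weight $A_{k-1}$, and at $u$ with weight $a_k$. Since $A_ky_k=A_{k-1}z_{k-1}+a_kv_{k-1}$ and $\eta A_k\ge a_k^2/2$, we obtain

$$\begin{aligned}A_{k-1}f(z_{k-1})+a_kf(u)&\ge A_kf(z_k)+a_k\langle h_k,u-v_{k-1}\rangle+\tfrac12a_k^2\|h_k\|^2+A_ks_k\\&=A_kf(z_k)+\tfrac12\|v_k-u\|^2-\tfrac12\|v_{k-1}-u\|^2+A_ks_k .\end{aligned}$$

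Sum over $k$ and divide by $A_b$. Using $v_b=y-A_bh$ and $A_b/2=\eta_j$, we get

$$f(u)\ge f(x^+)+\langle h,u-y\rangle+\eta_j\|h\|^2+\sum_{k=1}^b\frac{A_k}{A_b}s_k .$$

Finally, $b^{-2}\le A_k/A_b\le1$ and $b^2B=B_j/2$. By (10) and (8),

$$\sum_{k=1}^b\frac{A_k}{A_b}s_k\ge\frac{2G^2}{B_j}-2b\,q^{2m_j}\Big(q^{2m}r^2+\frac{4B_j^2G^2}{\sigma^2}\Big)\ge\frac{G^2}{B_j}-q^{2m}r^2 .$$

This proves (c). ∎

We now prove the theorem. If $N<24\nu$, ordinary gradient steps suffice, because $f(x_0)-f^*\le\frac12\|x_0-x^*\|^2$. Otherwise, let $p\ge1$ be the largest integer with $12\nu2^p\le N$.

**Choice of levels.** Starting from $p$, apply the map $t\mapsto\lceil2\log_2t\rceil$ until the value is at most $8$. The map strictly decreases every integer $t\ge9$. List the values, including $p$, in increasing order as $p_1<\dots<p_J=p$. Then $p_1\le8$, and $p_j\le2^{p_{j-1}/2}$ for $j\ge2$.

If $t\le4s$ and $s\ge8$, then $\lceil2\log_2t\rceil\le4\log_2s$. For $p\ge8$, at most $\log^*p-2$ applications of $\log_2$ bring $p$ below $8$. The same number of applications of our map therefore gives a value at most $32$, and two more give a value at most $8$. Hence $J\le1+\log^*p\le\log^*N$. This also holds for $p<8$, where $J=1$.

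**Number of steps.** Let $N_j$ be the largest possible number of moves in a call of $\operatorname{Acc}_j$, excluding its own stage 1. Then $N_0=1$ and $N_j\le b_j(N_{j-1}+m_j)$. Dividing by $2^{p_j}$ and summing gives

$$\frac{N_J}{2^p}\le1+\nu\sum_{j=1}^Jp_j2^{-p_{j-1}}\le1+\nu\Big(8+\sum_{i\ge1}2^{-i/2}\Big)\le12\nu .$$

Thus $\operatorname{Acc}_J(x_0,0)$ takes at most $N$ steps. We fill the remainder with gradient steps, which do not increase $f$.

**Error bound.** Apply Lemma 3(c) with $r=0$ and $u=x^*$:

$$f(x_N)-f^*\le\langle h,x_0-x^*\rangle-\eta_J\|h\|^2\le\frac{\|x_0-x^*\|^2}{4\eta_J}.$$

Since $\eta_J\ge4^{p-J}/8$ and $2^p>N/(24\nu)$, the stated bound follows.

**Restarts.** On $\mathcal F_{\mu,L}$, this bound halves the distance to $x^*$ once $N2^{-\log^*N}\ge a:=\lceil96\nu\sqrt\kappa\rceil$. Take $N=2a\,2^{\log^*a}$. Then $N\le2^a$, so $\log^*N\le1+\log^*a$, and the condition holds. This $N$ is $O_C(2^{\log^*\kappa}\sqrt\kappa)$. Performing $\lceil\log_2(1/\varepsilon)\rceil$ rounds completes the proof. ∎

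## Appendix C. Proof of Theorem 3

Scale $H$ so that its spectrum lies in $[1,\kappa]$. *Clipping* $H$ to an interval means replacing each eigenvalue by the nearest point of that interval.

**Part (i).** Clip $H$ to $[\kappa/C,\kappa]$ and use this matrix at every step. Then $\|T_k\|\le1-C/\kappa$, which gives the upper bound.

For the lower bound, take $H=\operatorname{diag}(1,\kappa)$. Stability implies $\kappa\|S_k^{-1}\|/C\le\|S_k^{-1}H\|\le2M$. Apply the identity

$$T_N\cdots T_1-I=\sum_kT_N\cdots T_{k+1}(T_k-I)$$

to the first coordinate vector. This gives $1/2\le NM\cdot2CM/\kappa$.

**Upper bound in (ii).** Put $\ell=\lceil\log_C\kappa\rceil$ and $b=\log_CM>\ell-1$. For $0\le j<\ell$, let the letter $j$ denote the step that uses $H$ clipped to $I_j=[C^j,C^{j+1}]$. On an eigenvector with eigenvalue in $I_i$, its multiplier is zero if $j=i$, lies in $[0,1]$ if $j>i$, and has modulus at most $C^{i-j}$ if $j<i$.

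Start with the word consisting of the single letter $0$. For $i=1,\dots,\ell-1$, give each existing letter $j$ the weight $i-j\le b$. Cut the word greedily into maximal consecutive pieces of weight at most $b$, and insert the letter $i$ after each piece.

A consecutive part of the final word either contains $i$, or has all its letters smaller than $i$ within one of these pieces. Its multiplier on $I_i$ therefore has modulus at most $C^b=M$. So the schedule is $M$-stable. Every letter occurs, so the full product is zero.

Let $n_i$ count the occurrences of $i$. Any two adjacent pieces have total weight greater than $b$, so

$$n_i\le1+\frac2b\sum_{j<i}(i-j)n_j .$$

Put $\omega=2/\sqrt b$. Since $\sum_{s\ge1}se^{-\omega s}=(2\sinh(\omega/2))^{-2}\le b/4$, induction gives $n_i\le2e^{\omega i}$. The length of the word is at most $2\ell e^{\omega(\ell-1)}$, which proves the bound.

**Lower bound in (ii).** Put $\Gamma=36C^2$ and $n=\lfloor\log_\Gamma\kappa\rfloor$. Let $H$ have eigenvalues $\Gamma^i$, $0\le i\le n$, with eigenspaces $E_i$ satisfying

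$$\dim E_i>\lceil\kappa\rceil\sum_{j>i}\dim E_j. \tag{11}$$

Fix a shortest $M$-stable schedule whose full product has norm at most $1/2$. By (i), its length $N$ is at most $\lceil\kappa\rceil$.

Fix a level $i$ and put $t_k=\Gamma^i\|S_k^{-1}\|$. Call step $k$ *long* if $t_k\ge\Gamma$, and *short* otherwise.

**Lemma 4.** *If the short steps in a block of consecutive steps satisfy $\sum t_k\le1/4$, then the product of the $T_k$ over the block has norm at least $\frac58\prod_{\rm long}\sqrt{t_k}$.*

*Proof.* By (11) and a count of linear conditions, there is a unit vector in $E_i$ whose images after all the initial parts of the block have no component in $\bigoplus_{j>i}E_j$. Write its current image as $x+y$, with $x\in E_i$ and $y\in\bigoplus_{j<i}E_j$. Put $\rho=\|y\|/\|x\|$, which is initially zero.

As long as $\rho\le18C$, we have $\|Hy\|\le\Gamma^i\|x\|/(2C)$. Since $S_k^{-1}\succeq\|S_k^{-1}\|I/C$, the update $s=S_k^{-1}H(x+y)$ satisfies

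$$\|s\|\le\tfrac32t_k\|x\|,\qquad\langle\hat x,s\rangle\ge\frac{t_k}{2C}\|x\| .$$

Use primes for the quantities after the step. For a long step,

$$\|x'\|\ge\Big(\frac{t_k}{2C}-1\Big)\|x\|\ge\frac{t_k}{4C}\|x\|\ge\sqrt{t_k}\,\|x\|,\qquad\|y'\|\le\big(18C+\tfrac32t_k\big)\|x\|\le2t_k\|x\| ,$$

so $\rho'\le8C$. For a short step,

$$\|x'\|\ge\big(1-\tfrac32t_k\big)\|x\|,\qquad1+\rho'\le\frac{1+\rho}{1-\frac32t_k}.$$

The product of the factors $1-\frac32t_k$ over the short steps is at least $5/8$. By induction, $1+\rho\le\frac85(1+8C)<18C$ throughout the block. Multiplying the bounds on $\|x'\|/\|x\|$ proves the lemma. ∎

Over the whole schedule, let

$$U_i=\sum_{\rm short}t_k,\qquad V_i=\sum_{\rm long}\log t_k .$$

The full product has norm less than $5/8$, so Lemma 4 gives $U_i>1/4$.

Now scan the schedule. Whenever a short step would raise the sum over the short steps of the current block above $1/4$, close the block and discard that step. This produces at most $1+4U_i\le8U_i$ blocks, which together contain all the long steps. By Lemma 4 and stability, each block contributes at most $2\log(2M)$ to $V_i$. Hence

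$$V_i\le\Lambda U_i,\qquad\Lambda=16\log(2M). \tag{12}$$

It remains to combine the levels. Put $r=\lceil\sqrt{24\Gamma\Lambda}\rceil$, and define integers $j_k$ by $\Gamma^{-j_k}\le\|S_k^{-1}\|<\Gamma^{1-j_k}$. Step $k$ is short at level $i$ exactly when $i\le j_k$. Its contribution to $\sum_{i=0}^ne^{-i/r}U_i$ is zero if $j_k<0$, and otherwise is at most

$$\sum_{i\le j_k}\Gamma^{1+i-j_k}e^{-i/r}\le2\Gamma e^{-j_k/r}.$$

If $0\le j_k\le n-r$, its contribution to $\sum_{i=0}^ne^{-i/r}V_i$ is at least

$$e^{-j_k/r}\sum_{s=1}^rse^{-s/r}\ge\frac{r^2}6e^{-j_k/r}\ge4\Gamma\Lambda\,e^{-j_k/r}.$$

Let $X$ be the sum of $e^{-j_k/r}$ over the steps with $0\le j_k\le n-r$, and let $Y$ be the same sum over the remaining steps with $j_k\ge0$. Then $Y\le Ne^{1-n/r}$. Summing (12) with the weights $e^{-i/r}$ gives $4\Gamma\Lambda X\le2\Gamma\Lambda(X+Y)$, so $X\le Y$. Consequently,

$$\tfrac14<U_0\le2\Gamma(X+Y)\le4\Gamma Ne^{1-n/r}.$$

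Since $n\ge\log_\Gamma\kappa-1$, and $r=O_C(\sqrt{\log M})$ for $M\ge C$, the lower bound follows. ∎
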